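# Against a Byzantine Client, MeritFed Is Accelerated on Strongly Convex Losses by Client Momentum but Not by Server Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

MeritFed (Tupitsa et al., 2024) picks, in every round, the convex combination of client updates with the smallest target loss. Its guarantee matches that of SGD on the $G$ unknown clients who share the target's distribution. Acceleration and server-side optimizers were left as future work. We study both for $L$-smooth, $\mu$-strongly convex losses with $\kappa=L/\mu\ge4$, initial gap $\Delta$ and gradient variance $\sigma^2$.

Suppose that updates are affine in the current gradients and that the server optimizer sees only their aggregate. With one omniscient Byzantine client and large dimension, the best such method needs
$$\Theta\Big(\kappa\log\frac\Delta\varepsilon+\frac{\kappa\sigma^2}{\mu G\varepsilon}\Big)$$
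rounds to reach error $\varepsilon\le\Delta/4$, even with exact aggregation. This is the complexity of MeritFed itself. One momentum vector per client improves it to the optimal
$$\Theta\Big(\sqrt\kappa\log\frac\Delta\varepsilon+\frac{\sigma^2}{\mu G\varepsilon}\Big).$$
Without noise, updates that combine the last $m$ gradients need $\Theta((\kappa/m+\sqrt\kappa)\log(\Delta/\varepsilon))$ rounds. The lower bounds hold for deterministic methods. They extend to randomized methods with bounded queries when aggregation has any positive tolerance.

## 1 Introduction

In personalized federated learning, a client wants to use other clients' gradients without knowing which of them can be trusted. MeritFed lets the target loss $f$ decide. Given vectors $g_1^t,\dots,g_n^t$ from the clients, it solves the auxiliary problem
$$x^{t+1}\approx\arg\min\big\{f(x):x\in\operatorname{conv}(x^t-\gamma g_1^t,\dots,x^t-\gamma g_n^t)\big\}\tag{1}$$
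to accuracy $\delta$. Suppose that $G$ clients send unbiased gradients of $f$ with variance at most $\sigma^2$, and that $f$ is $L$-smooth and satisfies the Polyak–Łojasiewicz (PŁ) condition with constant $\mu$. With $\alpha=\gamma\mu\le1/(2\kappa)$, Theorem 3.4 of Tupitsa et al. (2024) reads
$$\mathbb Ef(x^T)-f^*\le(1-\alpha)^T(f(x^0)-f^*)+\frac{\kappa\alpha\sigma^2}{\mu G}+\frac\delta\alpha.\tag{2}$$

**Acceleration.** For strongly convex $f$, a server that knew those $G$ clients could run an accelerated method on their average gradient. This would save a factor $\sqrt\kappa$ in the deterministic part of the complexity and a factor $\kappa$ in the stochastic part. The exact solution of (1) is never worse than their average step, so one might expect the same savings from passing it to a good optimizer.

**Better steps can carry less information.** We show that this expectation is false. A Byzantine client wins the aggregation only by offering a better point. However, that point can reveal much less about $f$ than the gradient it displaces. Acceleration returns if momentum is accumulated separately for each client, before aggregation.

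### 1.1 Setup

The target client wants to minimize $f(x)=\mathbb E_\xi f_\xi(x)$ over $\mathbb R^d$. We start at the origin and assume $f(0)-f^*\le\Delta$.

Among the $n$ clients, an unknown set $\mathcal G$ of $G$ *friends* samples from the target distribution and follows the protocol, where $1\le G<n$. The other clients are Byzantine. They know $f$, see all past and current samples, and send arbitrary messages. As in (2), the auxiliary problem is posed for $f$ itself.

### 1.2 Contribution

A method has *window* $m$ if each client's update is affine in its last $m$ gradients and the server optimizer sees only the aggregate. Definition 2.1 gives the details. For deterministic methods with exact aggregation, on smooth strongly convex losses of unrestricted dimension, with $\kappa\ge4$ and $\varepsilon\le\Delta/4$, we obtain the following.

| Methods | Optimal number of rounds, up to absolute constants |
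|---|---|
| $m=1$ (server-side optimizers) | $\kappa\log(\Delta/\varepsilon)+\kappa\sigma^2/(\mu G\varepsilon)$ |
| any $m$, with $\sigma=0$ | $(\kappa/m+\sqrt\kappa)\log(\Delta/\varepsilon)$ |
| $m=\infty$ (client momentum) | $\sqrt\kappa\log(\Delta/\varepsilon)+\sigma^2/(\mu G\varepsilon)$ |

- **A barrier to acceleration.** The lower bounds in the first two rows are the main result. They need only one Byzantine client. They allow arbitrary computation on past aggregates, symmetric preconditioners, and any dimension-independent number of exact evaluations of $f$.
- **An optimal method.** With one extra vector per client, AccMeritFed attains the last row for any number of Byzantine clients.
- **Optimal tolerance to inexact weights.** The accuracy $\delta\le\varepsilon/(12\kappa)$ suffices for the last row. No method in our classes tolerates $\delta>4\varepsilon/\kappa$. In comparison, (2) requires $\delta$ to scale as $\varepsilon^2$ when $\sigma>0$.

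### 1.3 Related work

**Merit-based weights.** Moskvoretskii et al. (2024) combine (1) with other optimizer steps. Molodtsov et al. (2025) use it as a Byzantine defense and analyze a diagonally preconditioned version. Kiselman and Levy (2026) learn weights for a target client by regret minimization. We know of no accelerated rate for (1), and no lower bound for general methods built on it. Server-side momentum and adaptive optimizers are standard for plain averaging (Reddi et al., 2021).

**Momentum and Byzantine clients.** Karimireddy et al. (2021) use client momentum to overcome a lower bound caused by gradient noise. Our barrier is present even with exact gradients. Shi et al. (2025) and Gaucher et al. (2026) accelerate methods based on robust aggregators, which need an honest majority. Like ours, the lower bounds of Shi et al. treat the aggregator as a black box. Their deterministic term is $\sqrt\kappa$.

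**Acceleration by subspace search.** Accelerated methods tolerate minimization over additional directions (Nemirovski, 1982; Narkiss and Zibulevsky, 2005; Drori and Taylor, 2020). Our upper bound adapts this idea, using the gradient and mirror steps of Allen-Zhu and Orecchia (2017) and restarts as in Ghadimi and Lan (2013).

**Lower bounds.** We use resisting rotations (Nemirovski and Yudin, 1983), random rotations (Woodworth and Srebro, 2016), and the Bernoulli noise of Arjevani et al. (2023). Closest in spirit is the result of Knyazev and Lashuk (2007) that varying preconditioners can slow conjugate gradients to the rate of steepest descent. It concerns a particular family of methods on quadratics. Yue et al. (2023) rule out first-order acceleration under the PŁ condition alone, which is why we assume strong convexity.

## 2 AccMeritFed: Merit-Based Aggregation with Client Momentum

### 2.1 The Proposed Method

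Each client submits a gradient step and a momentum point. The auxiliary problem chooses between them and among the clients at the same time.

**Algorithm 1 (AccMeritFed).** The input is $x^0$, a parameter $\alpha\in(0,1/\sqrt\kappa]$ and a number of rounds $T$. Set $z_i^0=x^0$ for all $i$. For $t=0,\dots,T-1$:

1. The server broadcasts $x^t$.
2. Client $i$ computes a stochastic gradient $g_i^t$ at $x^t$ and submits
$$y_i^{t+1}=x^t-\frac{g_i^t}L,\qquad z_i^{t+1}=(1-\alpha)z_i^t+\alpha\Big(x^t-\frac{g_i^t}\mu\Big).$$
3. The point $x^{t+1}$ minimizes $f$, to accuracy $\delta$, over the convex hull of the $2n$ submitted points.

The output is $\hat x=\rho^Tx^0+(1-\rho)\sum_{t<T}\rho^{T-1-t}x^t$, where $\rho=1-\alpha/2$.

**Memory usage.** The server may store the vectors $z_i$ instead of the clients. It then holds $2n$ vectors, and communication is the same as in MeritFed. By client momentum we mean momentum kept separately for each client, wherever it is stored.

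### 2.2 Methods Built on the Auxiliary Problem

**Definition 2.1.** Let $m\in\{1,2,\dots,\infty\}$. Round $t$ of a *window-$m$ method* has three steps.

1. The server names a point $x^t$, anchor points $\zeta_1,\dots,\zeta_J$, real coefficients $\lambda_{j,s}$ and a symmetric matrix $P$.
2. Each friend computes $g_i^t=\nabla f_{\xi_i^t}(x^t)$ and submits the candidates
$$\zeta_j-P\sum_{t-m<s\le t}\lambda_{j,s}\,g_i^s,\qquad j=1,\dots,J.$$
Every other client submits $J$ arbitrary points.
3. The server receives a point of the convex hull of all candidates whose loss is within $\delta$ of the minimum over that hull. It does not see the candidates.

Before, between and after the rounds, the server may evaluate $f$ exactly at adaptively chosen points. It finally outputs any point $\hat x$. The number of evaluations and $J$ are bounded independently of $d$.

A randomized method is *bounded* if its coefficients, $\|P\|$, and the norms of all points it names, including $\hat x$, are bounded independently of $d$.

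MeritFed has $m=J=1$. Window 1 also includes feeding the aggregated gradient of (1) to any optimizer, such as Nesterov's method, Adam or L-BFGS. It further includes choosing the weights for a step with momentum and preconditioning built from earlier aggregates. In these examples, submitting an arbitrary candidate is equivalent to sending an arbitrary gradient. Algorithm 1 has window $\infty$ and $J=2$.

## 3 Convergence Analysis

**Assumption 3.1.** The friends' samples are independent of each other and of the past. For every $x$, we have $\mathbb E\nabla f_\xi(x)=\nabla f(x)$ and $\mathbb E\|\nabla f_\xi(x)-\nabla f(x)\|^2\le\sigma^2$.

**Assumption 3.2.** The function $f$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

The next two results are proved in Appendix A.

**Theorem 3.3.** Under Assumptions 3.1 and 3.2, whatever the Byzantine clients do, Algorithm 1 satisfies
$$\mathbb Ef(\hat x)-f^*\le3\Big(1-\frac\alpha2\Big)^T(f(x^0)-f^*)+\frac{2\alpha\sigma^2}{\mu G}+2\kappa\delta.$$
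It suffices that the accuracy $\delta$ holds in expectation.

All three terms improve on (2). The parameter $\alpha$ may be as large as $1/\sqrt\kappa$, the noise term loses a factor of order $\kappa$, and the last term no longer grows as $\alpha\to0$.

**Corollary 3.4.** Under the same assumptions, let $\varepsilon\le\Delta/4$.

(a) If $\delta\le\varepsilon/(12\kappa)$, restarted AccMeritFed reaches expected error $\varepsilon$ in $O\big(\sqrt\kappa\log(\Delta/\varepsilon)+\sigma^2/(\mu G\varepsilon)\big)$ rounds.

(b) If $\sigma=\delta=0$, then for every $m$ a window-$m$ method reaches error $\varepsilon$ in $O\big((\kappa/m+\sqrt\kappa)\log(\Delta/\varepsilon)\big)$ rounds.

The restart schedules use $L,\mu,\Delta$ and $\sigma^2/G$, but not the identities of the friends.

## 4 Lower Bounds

A method *guarantees error $\varepsilon$* if $\mathbb Ef(\hat x)-f^*\le\varepsilon$ in every dimension and for every instance that satisfies Assumptions 3.1 and 3.2 with $f(0)-f^*\le\Delta$. This must hold for all Byzantine messages and all valid answers in step 3. The method may know all numerical parameters.

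In both theorems below, the method is either **deterministic with $\delta\ge0$** or **bounded randomized with $\delta>0$**. Both hold for every $n\ge G+1$.

**Theorem 4.1.** Let $\kappa\ge10^6m$. If a window-$m$ method guarantees error $\varepsilon\le\Delta/4$ in $T$ rounds, then, even for $\sigma=0$,
$$T\ge10^{-6}\,\frac\kappa m\log\frac\Delta\varepsilon.$$
If $m=1$, then also
$$T\ge10^{-9}\,\frac{\kappa\sigma^2}{\mu G\varepsilon}.$$

The proof is in Appendices B and C. Its idea is as follows. On the subspace that the server explores, the hard function is a round quadratic. Its gradient also has a component in stiff directions that the server never sees. Inside small disjoint balls, this component turns toward one of $m+1$ *colours*. The gradient at the centre of a ball is exactly orthogonal to the gradients at explored points outside the balls of that colour.

Any $m$ gradients miss some colour. The Byzantine client offers the centre of a ball of that colour, slightly closer to the optimum. This point solves the auxiliary problem exactly, so the friends' gradients never reach the server. Smoothness forces the client to give up only an $O(m/\kappa)$ fraction of the remaining loss.

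Quadratic hard instances cannot give this trade-off. For quadratic $f$ and $\sigma=0$, the weighted sum of gradients in $z_i^t$ is a multiple of the gradient at an averaged point. Window 2 then simulates Algorithm 1 with two rounds per step.

The next theorem shows that Corollary 3.4(a) is optimal. It transfers classical examples to our model (Appendix D).

**Theorem 4.2.** Let $\kappa\ge4$. If a method with any window guarantees error $\varepsilon\le\Delta/4$ in $T$ rounds, then
$$T\ge\frac{\sqrt\kappa}{16}\log\frac\Delta\varepsilon,\qquad T\ge\frac{\sigma^2}{8\mu G\varepsilon},\qquad\delta\le\frac{4\varepsilon}\kappa.$$

**Corollary 4.3.** For deterministic methods with $\delta=0$, $\kappa\ge4$ and $\varepsilon\le\Delta/4$, the optimal numbers of rounds are those in the table of Section 1.2.

*Proof.* The lower bounds follow from the two theorems. When $\kappa<10^6m$, Theorem 4.2 alone gives them up to absolute constants. Corollary 3.4 gives the last two upper bounds.

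For the first row, start MeritFed from expected gap at most $D$. Run it for $\lceil2/\alpha\rceil$ rounds with $\alpha=\min\{1/(2\kappa),\mu GD/(4\kappa\sigma^2)\}$. By (2), the expected gap becomes at most $D/2$. Sum the numbers of rounds over $D=2^{-j}\Delta>\varepsilon$. ∎

## 5 Conclusion

For smooth strongly convex losses with a Byzantine client, the complexity given by (2) is optimal among window-1 methods. Client momentum improves its two terms by factors $\sqrt\kappa$ and $\kappa$. Without noise, a window of order $\sqrt\kappa$ is necessary and sufficient for full acceleration.

These results have limits. The upper bounds assume the same access to $f$ as (2) and do not count validation samples. The lower bounds need large dimension, and their constants are not optimized. They do not cover servers that inspect or exclude individual clients. Nor do they cover nonlinear steps inside the auxiliary problem, such as normalization or local training. We have not determined the noisy complexity for $1<m<\infty$.

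## A Proofs of Theorem 3.3 and Corollary 3.4

Let $z^t$ and $\bar g^t$ be the averages of $z_i^t$ and $g_i^t$ over the friends. Put $\omega=\alpha^2\kappa\le1$ and $\eta=\alpha\sigma^2/(\mu G)+\kappa\delta$.

**Lemma A.1.** For every fixed $u\in\mathbb R^d$,
$$\mathbb E\Big[\omega f(x^{t+1})+\tfrac\mu2\|z^{t+1}-u\|^2\Big]\le\mathbb E\Big[\omega f(x^t)+(1-\alpha)\tfrac\mu2\|z^t-u\|^2-\alpha\big(f(x^t)-f(u)\big)\Big]+\alpha\eta.$$

*Proof.* Write $x=x^t$, $z=z^t$ and $g=\nabla f(x)$. Let $\delta_t\ge0$ be the error of $x$ in the auxiliary problem that produced it, so that $\mathbb E\delta_t\le\delta$. The feasible set of that problem contains $x$ and $z$. By smoothness,
$$f(x)-\delta_t\le f\Big(x+\frac{z-x}\kappa\Big)\le f(x)+\frac{\langle g,z-x\rangle}\kappa+\frac{L\|z-x\|^2}{2\kappa^2}.$$
Therefore
$$\langle g,x-z\rangle\le\kappa\delta_t+\tfrac\mu2\|z-x\|^2.\tag{3}$$
For $t=0$, this holds with $\delta_0=0$ because $z^0=x^0$.

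Let $v=(1-\alpha)z+\alpha x$, so that $z^{t+1}=v-\alpha\bar g^t/\mu$. Conditionally on the past,
$$\mathbb E_t\tfrac\mu2\|z^{t+1}-u\|^2\le\tfrac\mu2\|v-u\|^2-\alpha\langle g,v-u\rangle+\frac{\alpha^2}{2\mu}\Big(\|g\|^2+\frac{\sigma^2}G\Big).$$
We have the identities
$$\|v-u\|^2=(1-\alpha)\|z-u\|^2+\alpha\|x-u\|^2-\alpha(1-\alpha)\|z-x\|^2,$$
$$-\langle g,v-u\rangle=\langle g,u-x\rangle+(1-\alpha)\langle g,x-z\rangle.$$
Strong convexity gives $\langle g,u-x\rangle\le f(u)-f(x)-\frac\mu2\|x-u\|^2$. Together with (3), this yields
$$\mathbb E_t\tfrac\mu2\|z^{t+1}-u\|^2\le(1-\alpha)\tfrac\mu2\|z-u\|^2-\alpha(f(x)-f(u))+\alpha(1-\alpha)\kappa\delta_t+\frac{\alpha^2}{2\mu}\Big(\|g\|^2+\frac{\sigma^2}G\Big).$$

The next feasible set contains $x-\bar g^t/L$. Hence
$$\mathbb Ef(x^{t+1})\le\mathbb E\Big[f(x)-\frac{\|g\|^2}{2L}\Big]+\frac{\sigma^2}{2LG}+\delta.$$
Multiply this by $\omega$ and add the expectation of the previous inequality. The terms in $\|g\|^2$ cancel, since $\omega/L=\alpha^2/\mu$. The terms in $\delta$ sum to at most $\alpha\kappa\delta$. ∎

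**Proof of Theorem 3.3.** Take $u=x^*$. Put $D_t=\mathbb Ef(x^t)-f^*$ and $\Phi_t=\omega D_t+\frac\mu2\mathbb E\|z^t-x^*\|^2$. Since $\omega\le1$, the lemma gives
$$\Phi_{t+1}\le\rho\Phi_t-(1-\rho)D_t+2(1-\rho)\eta.$$
Also $\Phi_0\le2D_0$ and $\Phi_T\ge0$. Unrolling,
$$(1-\rho)\sum_{t<T}\rho^{T-1-t}D_t\le2\rho^TD_0+2\eta.$$
Add $\rho^TD_0$ to both sides and apply Jensen's inequality. ∎

**Proof of Corollary 3.4.** (a) Suppose that the expected gap is at most $D$, where $D>\varepsilon$. Run Algorithm 1 with
$$\alpha=\min\Big\{\frac1{\sqrt\kappa},\frac{\mu GD}{12\sigma^2}\Big\},\qquad T=\Big\lceil\frac6\alpha\Big\rceil.$$
Each term in Theorem 3.3 is then at most $D/6$ in expectation. Sum the numbers of rounds over $D=2^{-j}\Delta>\varepsilon$.

(b) We may assume $m\le\sqrt\kappa$, replacing $m$ by $\lfloor\sqrt\kappa\rfloor$ otherwise. Take $\alpha=m/\kappa$ and restart from $x^m$ every $m$ rounds. This is a window-$m$ method, and $\alpha m=\omega$.

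Let $D=f(x^0)-f^*$, $R=f(x^0)-f(x^m)$ and $u=x^0+\frac\omega2(x^*-x^0)$. Then
$$f(u)\le f(x^0)-\frac{\omega D}2,\qquad\frac\mu2\|x^0-u\|^2\le\frac{\omega^2D}4.$$
The values $f(x^t)$ do not increase. Summing Lemma A.1 over $t<m$ therefore gives
$$\omega\Big(\frac{\omega D}2-R\Big)\le\omega R+\frac{\omega^2D}4.$$
Thus $R\ge\omega D/8$. Every $m$ rounds multiply the gap by at most $1-m^2/(8\kappa)$. ∎

## B A Reduction to Resisting Rules

Let $F=\mathbb EF_\xi$ be an instance on $\mathbb R^N$ that satisfies our assumptions. Suppose that $\xi$ takes finitely many values and that every $F_\xi$ is continuously differentiable. Fix coordinate subspaces
$$\{0\}=S_0\subset S_1\subset\dots\subset S_K\subseteq\mathbb R^N.$$

A *resisting rule with slack $\delta'$* maintains a level $k$, initially $0$. The level never decreases and depends only on the samples drawn so far. In each round, the rule receives the points $a^s\in S_k$ and the samples $\xi_i^s$ of the current window. It moves to a level $k'\ge k$ and returns a point $y\in S_{k'}$, from a fixed finite set, such that
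$$F(y)\le\delta'+\min_{\mathcal V}F,\qquad\mathcal V=S_k+\operatorname{span}\big\{y,\ \nabla F_{\xi_i^s}(a^s):i\in\mathcal G,\ s\text{ in the window}\big\}.\tag{4}$$
Let $k_T$ be the level after $T$ rounds.

**Lemma B.1.** Suppose that such a rule exists and that a method guarantees error $\varepsilon$ in $T$ rounds. Suppose also that the method is deterministic with $\delta\ge\delta'$, or bounded randomized with $\delta>\delta'$. Then
$$\varepsilon\ge\mathbb E\min_{S_{k_T}}F-F^*.$$

*Proof.* For a $d\times N$ matrix $U$ with orthonormal columns $u_1,\dots,u_N$, define
$$f_\xi(x)=F_\xi(U^\top x)+\tfrac\mu2\|x-UU^\top x\|^2.$$
This instance satisfies the same assumptions. It has $f^*=F^*$ and $f(x)\ge F(U^\top x)$.

At level $k$, call the columns corresponding to $S_k$ *revealed* and the others *hidden*. Let $a^s$ consist of the coordinates of $x^s$ along the columns revealed when $x^s$ is named. All Byzantine candidates equal $Uy$, where $y$ is the rule's answer.

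*Step 1: three sufficient relations.* An *action* is an evaluation, a round or the final output. Suppose that at each action, for all hidden columns $u_j,u_l$:

- **(R1)** $\langle u_j,x\rangle=0$ for every point $x$ named so far, including in this action.
- **(R2)** In a round, $\langle u_j,Px\rangle=0$ whenever $x$ is such a point or a revealed column.
- **(R3)** In a round, $\langle u_j,Pu_l\rangle=\tau\mathbf 1_{j=l}$ for some scalar $\tau$.

Then $U^\top x^s=a^s$. For $g=\nabla f_\xi(x^s)$ and hidden $u_j$,
$$\langle u_j,Pg\rangle=\sum_{l=1}^N\big(\partial_lF_\xi(U^\top x^s)-\mu\langle u_l,x^s\rangle\big)\langle u_j,Pu_l\rangle+\mu\langle u_j,Px^s\rangle=\tau\,\partial_jF_\xi(a^s).\tag{5}$$
So $U^\top Pg-\tau\nabla F_\xi(a^s)\in S_k$. By (R1), $U^\top$ also maps the anchors into $S_k$. It therefore maps every candidate into $\mathcal V$.

By (4), $Uy$ is a valid answer to the auxiliary problem. If $\delta=0$, it is the only valid answer, by strong convexity. Finally, (R1) gives $f(\hat x)\ge\min_{S_{k_T}}F$.

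*Step 2: deterministic methods.* Simulate the method for each of the finitely many sample sequences. Answer rounds by $Uy$. Answer an evaluation at $x$ by $F(a)+\frac\mu2(\|x\|^2-\|a\|^2)$, where $a$ consists of the revealed coordinates of $x$. Actions taken at level $k$ then depend only on the columns revealed at that level.

We choose the columns level by level, keeping a subspace $E$ from which all later columns will be taken. Initially $E=\mathbb R^d$. At stage $k$, list all actions taken at level $k$ in all simulations. For each one, shrink $E$ so that (R1)–(R3) hold for all orthonormal vectors in it.

Relations (R1) and (R2) are finitely many linear constraints. For (R3), diagonalize the form $\langle\cdot,P\cdot\rangle$ on $E$ and let $\tau$ be a median eigenvalue. Pair the $j$-th smallest eigenvalue with the $j$-th largest. In the plane of each pair, choose a unit vector on which the form equals $\tau$. These vectors span a subspace of dimension $\lfloor\dim E/2\rfloor$ on which (R3) holds.

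Now choose the new columns of $S_{k+1}$ in $E$ and replace $E$ by their orthogonal complement in $E$. At stage $K$, choose all remaining columns. The number of operations is bounded independently of $d$, so the construction succeeds for large $d$. By Step 1 and induction on the actions, every simulation is a valid run on $f$.

*Step 3: bounded randomized methods.* Draw $U$ uniformly. Simulate with true evaluations of $f$ and with answers $Uy$.

Let the history contain the method's seed, the samples, the revealed columns, and the named points together with their images under $U^\top$. It determines the next action. Let $V$ be the span of the named points and the revealed columns. Its dimension is bounded independently of $d$.

Given the history, the law of $U$ is invariant under orthogonal maps that fix $V$ pointwise. This follows by induction, since such maps preserve everything observed. Write $u_j=\Pi_Vu_j+u_j^\perp$. For a vector $x$ and a symmetric matrix $P$ that are bounded and determined by the history, rotation invariance gives
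$$\mathbb E\langle u_j^\perp,x\rangle^2=O(1/d),\qquad\mathbb E\big(\langle u_j^\perp,Pu_l^\perp\rangle-\tau\langle u_j^\perp,u_l^\perp\rangle\big)^2=O(1/d),\tag{6}$$
where $\tau$ is the normalized trace of the form $P$ on $V^\perp$.

We claim that $\Pi_Vu_j\to0$ in probability as $d\to\infty$, for every hidden $u_j$. Naming a point enlarges $V$ by at most one unit vector determined by the history, and (6) applies to that vector. Revealing $u_l$ enlarges $V$ by $u_l^\perp$. By induction, $\|u_l^\perp\|\to1$ and $\langle u_j,u_l^\perp\rangle=-\langle\Pi_Vu_j,\Pi_Vu_l\rangle\to0$. This proves the claim.

Consequently (R1)–(R3), and hence (5), hold up to errors that vanish in probability. All candidates are bounded, and their images under $U^\top$ lie within $o(1)$ of $\mathcal V$. The function $F$ is uniformly continuous on bounded sets, and $\delta>\delta'$. So with probability $1-o(1)$ all simulated answers are valid and
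$$f(\hat x)\ge\min_{S_{k_T}}F-o(1).$$
Let the real run follow the simulation until an answer would be invalid, and use exact minimizers from then on. Average over $U$ and let $d\to\infty$. ∎

## C Proof of Theorem 4.1

### C.1 The instance

Set $q=5\cdot10^5m/\kappa\le1/2$. For a scale $r_0>0$ chosen below, put
$$r_k=r_0(1-q)^{k/2},\qquad h_k=\sqrt q\,r_{k-1},\qquad\ell_k=h_k/3.$$
Let $\mathcal A$ have an orthonormal basis consisting of $b_1,\dots,b_{T+1}$ and of $b_{k,c}$ for $1\le k\le T$ and colours $1\le c\le m+1$. Define
$$o_k=\sum_{j\le k}h_jb_j,\qquad a^*=o_T+r_Tb_{T+1},\qquad o_{k,c}=o_{k-1}+\frac{h_k}2(b_k+b_{k,c}).$$
For $0\le k\le T$, let $S_k$ be the span of all $b_j$ and $b_{j,c}$ with $j\le k$. Direct computation gives
$$\|o_k-a^*\|=r_k,\qquad o_k-a^*\perp S_k,\tag{7}$$
$$\|o_{k,c}-a^*\|\le r_{k-1},\qquad o_{k,c}-a^*\perp S_{k-1}+\operatorname{span}\{o_{k,c}\}.\tag{8}$$

Let $v_0,\dots,v_{m+1}\in\mathbb R^{m+1}$ be the vertices of a regular simplex, scaled so that $\|v_c\|^2=m+1$ and $\langle v_c,v_{c'}\rangle=-1$ for $c\ne c'$.

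The variables are $a\in\mathcal A$ and a linear map $W:\mathbb R^{m+1}\to\mathcal A$, with the Frobenius norm. We identify $a$ with $(a,0)$. Define
$$\beta_{k,c}(a,W)=\Big(1-\frac{\|a-o_{k,c}\|^2+\kappa\|W\|^2/4}{\ell_k^2}\Big)_+^3,\qquad v=v_0+\sum_{k,c}\beta_{k,c}\,(v_c-v_0).$$
Two distinct centres $o_{k,c}$ and $o_{k',c'}$ are at distance at least $\frac12(h_k^2+h_{k'}^2)^{1/2}>\ell_k+\ell_{k'}$. The supports of the bumps $\beta_{k,c}$ are therefore disjoint. Thus $v(a,W)$ is always a convex combination of $v_0$ and at most one other vertex.

For $\xi\sim\operatorname{Bernoulli}(p)$, let
$$F(a,W)=\mu\|a-a^*\|^2+\frac L4\|W\|^2+2\mu\langle a-a^*,Wv(a,W)\rangle,$$
$$F_\xi(a,W)=F(a,W)+2\mu\Big(1-\frac\xi p\Big)\langle a^*,a+Wv(a,W)\rangle.$$
Then $\mathbb EF_\xi=F$. The choice $p=1$ gives exact gradients.

**Lemma C.1.** The function $F$ is $L$-smooth and $\mu$-strongly convex. Moreover, $F^*=0$ and $\min_{S_k}F=\mu r_k^2$.

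*Proof.* Use the coordinates $e=a-a^*$ and $Z=\sqrt\kappa\,W/2$. Then
$$F/\mu=\|e\|^2+\|Z\|^2+\frac4{\sqrt\kappa}\Psi,\qquad\Psi=\langle e,Zv\rangle.$$
The function $\zeta\mapsto(1-\|\zeta\|^2)_+^3$ is $C^2$, with gradient norm at most $2$ and Hessian norm at most $6$. For a fixed vector $\nu$, the bilinear function $\langle e,Z\nu\rangle$ has Hessian norm at most $\|\nu\|$.

Outside the bumps, $\Psi=\langle e,Zv_0\rangle$. On the support of $\beta=\beta_{k,c}$,
$$\Psi=\langle e,Zv_0\rangle+\beta B,\qquad B=\langle e,Z\nu\rangle,\qquad\nu=v_c-v_0.$$
There $\|Z\|\le\ell_k$ and, by (8), $\|(e,Z)\|\le2r_{k-1}$. So $|B|\le2r_{k-1}\ell_k\|\nu\|$ and $\|\nabla B\|\le2r_{k-1}\|\nu\|$. The product rule gives
$$\|\nabla^2(\beta B)\|\le\frac6{\ell_k^2}|B|+\frac4{\ell_k}\|\nabla B\|+\|\nu\|\le\Big(\frac{60}{\sqrt q}+1\Big)\|\nu\|.$$
Since $\|\nu\|\le2\sqrt{m+1}$ and $m+1\le2m$, everywhere
$$\|\nabla^2\Psi\|\le123\sqrt{\frac{m+1}q}\le\frac{\sqrt\kappa}4.$$

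The Hessian of $F$ in the coordinates $(e,Z)$ thus lies between $\mu I$ and $3\mu I$. In the coordinates $(a,W)$, it lies between $\mu I$ and $\frac34LI$. Both $F$ and its gradient vanish at $(a^*,0)$. The last claim follows from $F(a,0)=\mu\|a-a^*\|^2$ and (7). ∎

### C.2 The resisting rule

At $W=0$, the terms containing derivatives of $v$ vanish. Writing $v(a)=v(a,0)$, we have
$$\nabla F(a)=2\mu\,(a-a^*)\otimes(1,v(a)),\qquad\nabla F_\xi(a)=2\mu\Big(a-\frac\xi pa^*\Big)\otimes(1,v(a)).$$
Here $e\otimes(1,v)$ denotes the pair $(e,ev^\top)$. Therefore, for $y,a\in\mathcal A$,
$$\langle\nabla F(y),\nabla F_\xi(a)\rangle=4\mu^2\Big\langle y-a^*,\,a-\frac\xi pa^*\Big\rangle\big(1+\langle v(y),v(a)\rangle\big).\tag{9}$$
At level $k$, the rule has two cases.

*All samples in the window are zero.* Stay at level $k$ and return $y=o_k$. By (7), $\nabla F(y)$ is orthogonal to $S_k$, which contains $y$. The first inner product on the right of (9) vanishes for every gradient in the window, because $a^s\in S_k$.

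*Some sample in the window is one.* The window contains at most $m$ points, and each lies in the support of at most one bump. Choose a colour $c\in\{1,\dots,m+1\}$ that none of these bumps has. Move to level $k+1$ and return $y=o_{k+1,c}$.

By (8), $\nabla F(y)$ is orthogonal to $S_k$ and to $y$. We have $v(y)=v_c$, while each $v(a^s)$ is a convex combination of vertices other than $v_c$. So $\langle v(y),v(a^s)\rangle=-1$, and the last factor in (9) vanishes.

In both cases $y\in\mathcal V$ and $\nabla F(y)\perp\mathcal V$. By convexity, (4) holds with $\delta'=0$. The level rises by at most one per round, so it never exceeds $T$. Provided that the bounds on the initial gap and the variance hold, Lemma B.1 gives
$$\varepsilon\ge\mu r_0^2\,\mathbb E(1-q)^{k_T}.\tag{10}$$

### C.3 Choice of parameters

**Exact gradients.** Take $p=1$ and $\mu r_0^2=\Delta$. Then (10) gives $\varepsilon\ge\Delta(1-q)^T\ge\Delta e^{-2qT}$. This is the first bound.

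**Noisy gradients, $m=1$.** Assume $\sigma>0$. Take $\mu r_0^2=2\varepsilon\le\Delta$ and $p=\min\{1,512\mu\varepsilon/\sigma^2\}$.

We check the variance. On the support of a bump $\beta=\beta_{k,c}$, the gradient of $\langle a^*,a+Wv\rangle$ with respect to $(a,W)$ equals
$$a^*\otimes(1,v)+\langle a^*,W\nu\rangle\nabla\beta.$$
Outside the bumps, only the first term is present. On the support,
$$\|W\|\le\frac{2\ell_k}{\sqrt\kappa},\qquad\|\nabla\beta\|\le\frac{\sqrt\kappa}{\ell_k},\qquad\|\nu\|\le2\sqrt2.$$
The gradient thus has norm at most $(\sqrt3+4\sqrt2)r_0\le8r_0$. The variance of $\nabla F_\xi$ is at most
$$256\mu^2r_0^2\,\frac{1-p}p=512\mu\varepsilon\,\frac{1-p}p\le\sigma^2.$$

The level rises only when one of the $G$ current samples equals one. Hence $\mathbb Ek_T\le GpT$, and (10) gives $\varepsilon\ge2\varepsilon(1-qGpT)$. It follows that
$$T\ge\frac1{2qGp}\ge10^{-9}\frac{\kappa\sigma^2}{\mu G\varepsilon}.\qquad∎$$

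## D Proof of Theorem 4.2

We apply Lemma B.1 three times. Each rule works for every window.

**The term $\sqrt\kappa$.** We use a tridiagonal quadratic of the kind in Nesterov (2004). Let $\varrho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Choose $k_0$ with $\varrho^{2k_0+2}\le1/2$, and set $N=k_0+T+1$. For a constant $a_0>0$, define
$$H(a_1,\dots,a_N)=\frac\mu{2(1-\varrho)^2}\sum_{j=1}^N(a_j-\varrho a_{j-1})^2.$$
The bidiagonal matrix in this expression has singular values in $[1-\varrho,1+\varrho]$. So $H$ satisfies Assumption 3.2, and its minimum is zero.

Let $H_k$ be the minimum over vectors supported on the first $k<N$ coordinates. The residuals $d_j=a_j-\varrho a_{j-1}$ with $j\le k+1$ are then constrained only by
$$\sum_{j\le k+1}\varrho^{k+1-j}d_j=-\varrho^{k+1}a_0.$$
Hence $H_k$ is proportional to $\varrho^{2k}/(1-\varrho^{2k+2})$, and $H_{k_0+T}\ge\frac12\varrho^{2T}H_{k_0}$.

Choose $a_0$ so that $H_{k_0}=\Delta$, let $\bar a$ attain $H_{k_0}$, and put $F(a)=H(\bar a+a)$. For $t\ge1$, let $S_t$ be the span of the first $k_0+t$ coordinates. Gradients at points of $S_{t-1}$ lie in $S_t$. So moving to level $t$ in the $t$-th round and returning the minimizer on $S_t$ is a resisting rule with zero slack.

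We get $\varepsilon\ge\frac12\varrho^{2T}\Delta$. The bound follows from $\log(1/\varrho)\le4/\sqrt\kappa$ and $\log(\Delta/(2\varepsilon))\ge\frac12\log(\Delta/\varepsilon)$.

**The noise term.** Assume $\sigma>0$. On $\mathbb R$, take $F_\xi(a)=\frac\mu2(a-\xi a^*/p)^2$, where $\xi\sim\operatorname{Bernoulli}(p)$, $\frac\mu2(a^*)^2=2\varepsilon$ and $p=\min\{1,4\mu\varepsilon/\sigma^2\}$. The variance is at most $\sigma^2$.

The rule stays at level $0$ and returns $0$ until some sample equals one. From then on it uses $S_1=\mathbb R$ and returns $a^*$. This gives $\varepsilon\ge2\varepsilon(1-GpT)$, so $T\ge\sigma^2/(8\mu G\varepsilon)$.

**The accuracy $\delta$.** Assume $\delta>0$ and take the classical worst case for steepest descent,
$$F(a)=\frac\mu2\Big(a_1-\frac h\mu\Big)^2+\frac L2\Big(a_2-\frac hL\Big)^2.$$
Choose $h$ so that $F(0)=\min\{\Delta,\kappa\delta/4\}$. Exact minimization along $\nabla F(0)$ lowers $F$ by
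$$\delta'=\frac{4\mu L}{(\mu+L)^2}F(0)<\delta.$$
Staying at level $0$ and always returning $0$ is therefore a resisting rule with slack $\delta'$. Thus $\varepsilon\ge\min\{\Delta,\kappa\delta/4\}$. Since $\varepsilon<\Delta$, we conclude that $\delta\le4\varepsilon/\kappa$. ∎
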